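# HyRNNs of Optimal Size for Approximating Hybrid Dynamical Systems over Unbounded Hybrid Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many units a hybrid dynamic recurrent neural network (HyRNN) needs to approximate the solutions to an $n$-dimensional hybrid system with precision $\varepsilon$. For ReLU and leaky ReLU activation functions, the worst-case number is $n\log_2(1/\varepsilon)+O(n)$. The upper bound holds over the entire hybrid time domain of each solution, without Lipschitz or stability assumptions. The lower bound already holds for Lipschitz systems over bounded horizons. For arbitrary continuous nonpolynomial activation functions, $O(n\log(1/\varepsilon))$ units suffice. If at most $m$ jumps can occur without flow in between, the optimal size for piecewise polynomial activation functions is $\Theta(n\min\{m,\log(1/\varepsilon)\})$. For tanh, sigmoid, and arctan networks with polynomially bounded weights, the logarithmic bound is tight up to a factor of order $\log\log(1/\varepsilon)$.

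## 1 Introduction

Approximation theory for neural networks asks whether an accurate network exists and how large it must be. For continuous functions on compact sets, existence was settled in (Cybenko 1989) and in the work surveyed in (Pinkus 1999). Size estimates, such as those in (Mhaskar 1996), are powers of $1/\varepsilon$ whose exponent grows with the dimension.

These results were carried over to dynamical systems on bounded horizons in (Funahashi and Nakamura 1993) and (Jin, Nikiforuk, and Gupta 1995). Unbounded horizons are treated under stability or contraction conditions in (Hanson and Raginsky 2020; Bishop 2022). Other work keeps the dimension of the approximator fixed. In (Bournez and Pouly 2020), the solutions to one polynomial differential equation approximate every continuous function of time. In (Abadie, Hutter, and Bölcskei 2026), ReLU recurrent networks of fixed size gain precision by running for more steps. Spending extra steps is not an option for a network that must update exactly once at each jump of another system.

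This is the situation for the networks introduced in (Sanfelice 2026) to approximate hybrid systems

$$\mathcal H:\begin{cases}\dot x=f(x)& x\in C\\ x^+=g(x)& x\in D\end{cases}\tag{1}$$

with state $x\in\mathbb R^n$. The main result there, Theorem 3.4, is the closest earlier work. It assumes compact $C$ and $D$, maps $f$ and $g$ that are Lipschitz near these sets, and continuous nonpolynomial activation functions that vanish at most at the origin. It asserts that there is a HyRNN such that, for each solution to $\mathcal H$ and each bounded hybrid time horizon, some solution to the network has an output that is $\varepsilon$-close over that horizon.

That theorem does not bound the number of units. Its proof sketch fixes the horizon and then approximates $f$ and $g$. Combined with (Mhaskar 1996), this route gives on the order of $(a/\varepsilon)^n$ smooth units, where $a$ can grow exponentially with the horizon. The embedding theorem in (Teng, Liu, and Sreenath 2026) bounds the latent dimension needed to represent certain hybrid systems without consecutive jumps, but not the size of a network realizing the embedding.

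In this paper, we find the optimal size. With the state normalized to the unit cube, our results are as follows.

1. For all continuous nonpolynomial activation functions and all continuous $f$ and $g$, a HyRNN with $O(n\log(1/\varepsilon))$ units approximates each solution over its whole domain (Theorem 3.6).
2. The optimal size is $n\log_2(1/\varepsilon)+O(n)$ for ReLU and leaky ReLU, and $n\log_3(1/\varepsilon)+O(n)$ for hard tanh. With at most $m$ consecutive jumps, it stays bounded as $\varepsilon\to0$ and is eventually $nm+O(n)$ (Corollary 3.9).
3. The leading logarithmic term is already necessary for one fixed solution to one Lipschitz system, over $\log^4(1/\varepsilon)$ jumps. A bound weaker by a $\log\log$ factor holds for tanh, sigmoid, and arctan under a mild bound on the weights (Theorem 3.10).

As the statement in (Sanfelice 2026) permits, the initial state of the network depends on the solution being approximated. Our constructions store that solution in the initial state, so the results concern representation, not training or prediction. Remark 3.11 shows that affine initialization can require exponentially more units.

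Several tools are borrowed. Storing a sequence in a real number goes back at least to (Siegelmann and Sontag 1994) in this context. Our high-gain digit maps are in the spirit of (Aubry and Abramovici 1990). Chaotic signals are built from filtered pulses in (Corron et al. 2006), and greedy sign selection is the principle of sigma-delta modulation (Daubechies and DeVore 2003). The lower bounds use the counting method of (Warren 1968), applied to recurrent networks in (Koiran and Sontag 1998).

**Notation:** We write $|\cdot|$ for the maximum norm, $\operatorname{dist}$ for the associated distance, $\operatorname{vol}$ for Lebesgue measure, and $\log$ for $\log_2$. Given a scalar function $\bar\sigma$, its componentwise application is $\sigma$. Throughout, $\varepsilon\in(0,1/4]$.

## 2 Preliminaries

### Universal Approximation of Functions

A *shallow network* is a map $z\mapsto\Gamma\sigma(Wz+\theta)$. Constant maps are of this form when $\bar\sigma\not\equiv0$.

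**Theorem 2.1** *(universal approximation; Pinkus 1999, Theorems 3.1 and 4.1) If $\bar\sigma$ is continuous and nonpolynomial, shallow networks approximate each continuous map uniformly on compact sets. If $\bar\sigma$ is also $C^1$, they approximate each $C^1$ map together with its first derivatives, uniformly on compact sets.*

A continuous function is *piecewise $C^1$* if each compact interval splits into finitely many closed intervals on which it is $C^1$.

**Lemma 2.2** *(errors with small Lipschitz constant) Let $\bar\sigma$ be piecewise $C^1$ and nonpolynomial. For each smooth map, compact box, and $\delta>0$, there is a shallow network whose error on the box is bounded by $\delta$ and is $\delta$-Lipschitz.*

**Proof:** If $\bar\sigma$ is $C^1$, apply Theorem 2.1. Otherwise, at some $s_0$ the right derivative minus the left derivative equals some $\gamma\ne0$. As $\tau\downarrow0$,

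$$\frac{\bar\sigma(s_0+\tau s)+\bar\sigma(s_0-\tau s)-2\bar\sigma(s_0)}{\gamma\tau}\to|s|$$

in Lipschitz norm on bounded intervals. Linear combinations of translates therefore approximate, in that norm, all continuous piecewise linear functions. By interpolation, they approximate all univariate $C^1$ functions. Finally, polynomials are dense in $C^1$ on the box, and each polynomial is a sum of univariate polynomials of linear forms. ■

### Sign Patterns and Definable Sets

**Theorem 2.3** *(sign patterns; Warren 1968, in the form given by Goldberg and Jerrum 1995) A list of $s$ real polynomials in $P$ variables, of degree at most $L\geq1$, attains at most $(8eL\max\{1,s/P\})^P$ sign vectors in $\{-,0,+\}^s$.*

We call a function *tame* if it is definable in an o-minimal expansion of the real field. Examples are tanh, sigmoid, arctan, softplus, and piecewise polynomials with finitely many pieces (van den Dries and Miller 1994).

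**Theorem 2.4** *(definable images; van den Dries 1998, Chapter 4) If a map from $\mathbb R^P$ to $\mathbb R^d$ is definable in such a structure and $P<d$, then the closure of its image has empty interior.*

### Hybrid Dynamical Systems

We use the framework of (Goebel, Sanfelice, and Teel 2012). A *hybrid time domain* is a finite or infinite union of sets $I^j\times\{j\}$, $j=0,1,\dots$. Each $I^j$ is an interval, possibly a point, $I^0$ starts at zero, and $\min I^{j+1}=\max I^j$. A *hybrid arc* is a function on such a domain that is locally absolutely continuous on each $I^j$.

A hybrid arc $x$ is a *solution* to $\mathcal H$ if $x(0,0)\in\overline C\cup D$ and the following hold:

- On the interior of each $I^j$, $x\in C$ everywhere and $\dot x=f(x)$ almost everywhere.
- Whenever $(t,j),(t,j+1)\in\operatorname{dom}x$, we have $x(t,j)\in D$ and $x(t,j+1)=g(x(t,j))$.

**Definition 2.5** (jump depth) *The system $\mathcal H$ has* jump depth at most $m\in\{1,2,\dots\}$ *if there are no points $z_1,\dots,z_{m+1}\in D$ with $z_{i+1}=g(z_i)$ for all $i\le m$. Every system has jump depth at most $\infty$.*

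### A Hybrid Model of a Bouncing Ball

A ball with height $x_1$ and velocity $x_2$ obeys $\dot x=(x_2,-\gamma)$ when $x_1\ge0$, and $x^+=(0,-\lambda x_2)$ when $x_1=0$ and $x_2\le0$. Here $\gamma>0$ and $\lambda\in[0,1]$. Restricting both sets to energies $\gamma x_1+x_2^2/2\le H_0$ makes them compact. Since the origin lies in $D$ and is fixed by $g$, the jump depth is infinite. If an active floor instead enforces $x_2^+=\max\{-\lambda x_2,v_0\}$ with $0<v_0\le\sqrt{2H_0}$, the jump depth is one.

## 3 Hybrid Dynamic Recurrent Neural Networks of Optimal Size

Following (Sanfelice 2026), a HyRNN with $N$ units is

$$\mathcal H_a:\begin{cases}\dot\eta=-T_f\eta+W_f\sigma_f(\eta)&\text{when }\mathcal H\text{ flows}\\ \eta^+=-T_g\eta+W_g\sigma_g(\eta)&\text{when }\mathcal H\text{ jumps}\\ \zeta=\varrho(\eta)\end{cases}\tag{2}$$

where $\eta\in\mathbb R^N$ and $T_f,T_g$ are diagonal. As in the theorem stated there, the signs of the entries are unrestricted. We take $\varrho:\mathbb R^N\to\mathbb R^n$ to be affine. In our constructions it is a coordinate projection.

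The network *$\varepsilon$-tracks* a hybrid arc $x$ if some hybrid arc $\eta$ with $\operatorname{dom}\eta=\operatorname{dom}x$ satisfies (2) and

$$|x(t,j)-\zeta(t,j)|\le\varepsilon\qquad\forall(t,j)\in\operatorname{dom}x.$$

It *$\varepsilon$-approximates* $\mathcal H$ if it $\varepsilon$-tracks every solution to $\mathcal H$.

**Assumption 3.1** *The functions $\bar\sigma_f,\bar\sigma_g$ are continuous and nonpolynomial. The maps $f$ and $g$ are continuous on the compact sets $C$ and $D$, respectively, and $C\cup D\cup g(D)\subset[0,1]^n$.*

The inclusion is only a normalization: for a cube of side $R$, replace $\varepsilon$ by $\varepsilon/R$.

### Basic Properties

The first notion describes how much information a unit can release at one jump.

**Definition 3.2** (digits) *A continuous function $\bar\sigma$ has $p\geq 2$* digits *if there are a nonconstant affine function $\ell$ and equally spaced points $s_0<\dots<s_{p-1}$ such that $\bar\sigma-\ell$ takes both positive and negative values in every neighborhood of each $s_l$.*

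The choice $\ell(s)=s/2$ shows that tanh, arctan, and the hard tanh $\max\{-1,\min\{s,1\}\}$ have three digits. So does the sigmoid, being a shifted and rescaled tanh.

**Lemma 3.3** *(two digits) Every continuous nonaffine function has two digits.*

**Proof:** Pick $a<b<c$ such that the corresponding points on the graph are not collinear. Then there is a nonconstant affine $\ell$ such that $\bar\sigma-\ell$ has strictly alternating signs at $a,b,c$. For a given slope, only countably many intercepts make $\bar\sigma-\ell$ vanish on an interval, so a small change of intercept excludes this.

Let $s_0$ be the supremum of the points in $[a,b]$ at which $\bar\sigma-\ell$ has the same strict sign as at $a$. Then $s_0\in(a,b)$ and both signs occur arbitrarily near $s_0$. The same argument gives $s_1\in(b,c)$. ■

Next, we build a subnetwork that supplies input signals during flows.

**Proposition 3.4** *(signal generator) For each continuous nonpolynomial $\bar\sigma_f$ there is $c_0$ with the following property. For all $U\ge1$ and $\delta\in(0,1/2]$, there is a system*

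$$\dot\xi=-\nu\xi+W_0\sigma_f(\xi)+\theta_0,\qquad v=\gamma^\top\sigma_f(\xi)\tag{3}$$

*such that, for each measurable $u:[0,\infty)\to[-U,U]$, some bounded solution on $[0,\infty)$ satisfies*

$$v-u=\rho+\dot h\ \text{ a.e.},\qquad|\rho|\le\delta,\quad|h|\le\delta,\tag{4}$$

*with $h$ locally absolutely continuous. The system has at most $c_0\log(U/\delta)$ units, and at most $c_0$ units if $\bar\sigma_f$ is piecewise $C^1$.*

**Proof:** By scaling the output and replacing $\delta$ with $\delta/U$, we may take $U=1$.

*Step 1: a clock.* Let $\mathcal A$ be the closed planar annulus with radii $1/2$ and $2$. The field

$$(1-z_1^2-z_2^2)z+\tfrac34(-z_2,z_1)$$

points strictly into $\mathcal A$ on its boundary and has angular speed $3/4$. By Theorem 2.1, there is a shallow network $F$ such that $-z+F(z)$ also points strictly inward and has angular speed in $[1/2,1]$ on $\mathcal A$.

Fix one solution $z(t)$ of $\dot z=-z+F(z)$ from $(1,0)$. It stays in $\mathcal A$ for all $t\ge0$. Let $t_k$ be the time at which its angle reaches $2\pi k$, so that $t_0=0$ and $2\pi\le t_{k+1}-t_k\le4\pi$.

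Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that, on $\mathcal A$, equals one for angles in $[1/8,3/8]$ and zero for angles outside $[0,1/2]$. Set $\kappa(t):=\chi(z(t))$. On $[t_k,t_{k+1}]$, this function is supported in $[t_k,t_k+1]$ and has integral in $[1/4,1]$.

*Step 2: pulses with prescribed signs.* Let $S:\mathbb R\to[-1,1]$ be smooth with $S(s)=\operatorname{sign}s$ for $|s|\ge1/20$. Put $\Phi(z,a,b):=\chi(z)S(a+b)$. Choose shallow networks

$$G_1=2a-\Phi-E_1,\qquad G_2=\Phi+E_2$$

with $|E_i|\le1/100$ on $[-2,2]^4$. If $\bar\sigma_f$ is piecewise $C^1$, use Lemma 2.2 to make each $E_i$ also $\frac1{100}$-Lipschitz there. Consider

$$\dot z=-z+F(z),\quad\dot a=-a+G_1,\quad\dot b=-b+G_2,\quad v=G_2/2.\tag{5}$$

Given a sequence $\omega=(\omega_0,\omega_1,\dots)$ of signs $\pm1$, let $\kappa^\omega:=\omega_k\kappa$ on $[t_k,t_{k+1})$. We solve

$$a(t)=\int_t^\infty e^{t-s}(\kappa^\omega+E_1)\,ds,\qquad b(t)=\int_0^te^{s-t}(\kappa^\omega+E_2)\,ds,\tag{6}$$

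where $E_i$ is evaluated at $(z(s),a(s),b(s))$. The $3$-Lipschitz maps from $[0,\infty)$ to $[-2,2]^2$ form a convex set that is compact for locally uniform convergence. The right-hand sides of (6) map this set into itself, continuously by dominated convergence. The Schauder–Tychonoff theorem gives a solution, and we fix one for each $\omega$.

For $t\in[t_k,t_k+1]$, adding the equations in (6) and separating the $k$-th pulse from the others gives

$$\omega_k(a(t)+b(t))\ge\frac1{4e}-2\sum_{i\ge1}e^{1-2\pi i}-\frac2{100}>\frac1{20}.$$

Hence $\Phi=\kappa^\omega$ along the trajectory. Differentiating (6) shows that $(z,a,b)$ is a bounded solution of (5). Its output $v^\omega=(\kappa^\omega+E_2)/2$ satisfies $|v^\omega|\le1$ and

$$\frac{\omega_k}{t_{k+1}-t_k}\int_{t_k}^{t_{k+1}}v^\omega\,dt\ge\frac{1/4-4\pi/100}{8\pi}\ge\alpha:=\frac1{250}.\tag{7}$$

*Step 3: continuous activation functions.* Let $\omega_k$ be the sign of the mean of $u$ over $[t_k,t_{k+1}]$, with $+1$ for zero mean. By (7), the mean of $u-v^\omega/2$ over this interval has magnitude at most $\lambda:=1-\alpha/2$. Thus

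$$u=\tfrac12v^\omega+\lambda u_1+\dot h_1,$$

where $\lambda u_1$ is the step function of these means, $|u_1|\le1$, $h_1(t_k)=0$, and $|h_1|\le12\pi$.

Repeat with $u_1$ and a new copy of (5), and continue for $K$ copies, where $K$ is the least integer with $\lambda^K\le\delta$. Weight their outputs by $\lambda^i/2$, $0\le i<K$. The sum satisfies $v-u=\rho+\dot h$ with $|\rho|\le\delta$ and $|h|\le24\pi/\alpha$.

*Step 4: piecewise $C^1$ activation functions.* In this case one copy suffices. Suppose $\omega$ and $\omega'$ agree at all indices below $k$. Let $\mu_a,\mu_b$ be the absolute differences between the corresponding solutions of (6), and let $\mu:=\max\{\mu_a,\mu_b\}$. For $t\le t_k$,

$$\mu_a(t)\le\frac1{100}\int_t^{t_k}e^{t-s}\mu\,ds+3e^{t-t_k},\qquad\mu_b(t)\le\frac1{100}\int_0^te^{s-t}\mu\,ds.$$

Integrating, $Z:=\int_0^{t_k}\mu\,dt$ satisfies $Z\le Z/50+3$. Therefore

$$\int_0^{t_k}|v^\omega-v^{\omega'}|\,dt\le Z/200\le1.\tag{8}$$

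Put $\Sigma_k(\omega):=\int_0^{t_k}(v^\omega-\alpha u)\,dt$. Recursively choose $\omega_k=-1$ if $\Sigma_k(\omega_0,\dots,\omega_{k-1},1,1,\dots)>0$, and $\omega_k=1$ otherwise. For the resulting sequence, (8) shows that $\omega_k$ and $\Sigma_k(\omega)$ have opposite signs whenever $|\Sigma_k(\omega)|>1$. By (7),

$$0\le\omega_k\big(\Sigma_{k+1}(\omega)-\Sigma_k(\omega)\big)\le8\pi.$$

Induction gives $|\Sigma_k(\omega)|\le1+8\pi$. Hence $v^\omega/\alpha-u=\dot h$ with $|h|\le(1+16\pi)/\alpha\le24\pi/\alpha$.

*Step 5: recurrent form.* In both cases, the system can be written as $\dot X=-X+\Gamma\sigma_f(WX+\theta)$ with output $\gamma^\top\sigma_f(WX+\theta)$. As in (Funahashi and Nakamura 1993), $\xi:=WX+\theta$ satisfies

$$\dot\xi=-\xi+W\Gamma\sigma_f(\xi)+\theta.$$

Multiply this vector field by $\nu:=24\pi/(\alpha\delta)$. Applying the preceding steps to $u(\cdot/\nu)$ and rescaling time replaces $h(t)$ by $h(\nu t)/\nu$, which gives (4). ■

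**Lemma 3.5** *(error during flows) Suppose $\dot\mu=-\tau\mu+\rho+\dot h$ almost everywhere on an interval starting at $t_0$, with $\tau\ge1$ and $|\rho|,|h|\le\delta$. Then $|\mu(t)|\le|\mu(t_0)|+3\delta$ on that interval.*

**Proof:** The function $\tilde\mu:=\mu-h$ satisfies $\dot{\tilde\mu}=-\tau\tilde\mu+\rho-\tau h$, and $|\rho-\tau h|\le2\tau\delta$. Thus $|\tilde\mu(t)|\le\max\{|\tilde\mu(t_0)|,2\delta\}\le|\mu(t_0)|+2\delta$. ■

### Approximation Properties of HyRNN

We now state the main upper bound.

**Theorem 3.6** *(approximation by small HyRNNs for all hybrid time) Suppose Assumption 3.1 holds. There is a constant $c$, depending only on $\bar\sigma_f$, such that the following hold for each $\varepsilon$.*

1. *Some HyRNN with $N\le c\,n\log(1/\varepsilon)$ units $\varepsilon$-approximates $\mathcal H$.*
2. *If $\bar\sigma_f$ is piecewise $C^1$, $\bar\sigma_g$ has $p$ digits, and $\mathcal H$ has jump depth at most $m\le\infty$, then some HyRNN with*
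$$N\le n\big(\min\{m,\lceil\log_p(1/\varepsilon)\rceil\}+c\big)\tag{9}$$
*units $\varepsilon$-approximates $\mathcal H$.*

*The tracking solutions $\eta$ can be taken bounded. In item 1, and in item 2 with $m=\infty$, the network depends on $\mathcal H$ only through $n$ and a bound $V\ge1$ for $|f|$ on $C$.*

**Proof:** *Step 1: reductions.* Rescaling time multiplies $T_f$ and $W_f$ by a constant, so assume $V=1$. We construct a module that tracks one coordinate of an arbitrary solution, and use $n$ uncoupled modules. Denote that coordinate by $x$. It takes values in $[0,1]$ and satisfies $|\dot x|\le1$.

Define $u(t):=\dot x(t,j)+x(t,j)$ for almost all $t\in I^j$, and $u(t):=0$ beyond the time range of $x$. Then $|u|\le2$.

Biases cost two units per module. These have $\dot\eta_i=0$ and $\eta_i^+=\eta_i$, and are initialized where $\bar\sigma_f\ne0$ and $\bar\sigma_g\ne0$, respectively. Every generator (3) is given the update $\xi^+=\xi$, so it evolves as a function of $t$ alone.

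*Step 2: a module of logarithmic size.* Let $\bar\sigma_g$ have $p$ digits, with $\ell$ and $s_l$ as in Definition 3.2. For item 1, take $p=2$ using Lemma 3.3. Set $k:=\lceil\log_p(1/\varepsilon)\rceil$, $\delta:=\varepsilon/8$, and

$$\beta(s):=\frac{\bar\sigma_g(s)-\ell(s_0)}{\ell(s_1)-\ell(s_0)}.$$

By continuity $\bar\sigma_g(s_l)=\ell(s_l)$, so $\beta(s_l)=l$. Choose a compact interval $Q_l$, with $s_l$ in its interior, on which $|\beta-l|\le\delta$. Since $\bar\sigma_g-\ell$ takes both signs on each $Q_l$, for large $w$ the map $\psi:=w(\bar\sigma_g-\ell)$ satisfies

$$\psi(Q_l)\supset Q_0\cup\dots\cup Q_{p-1}\qquad\forall l.$$

Consequently, every finite itinerary through these intervals is followed by an orbit of $\psi$, as one sees by choosing preimages backward. Intersecting nested nonempty compact sets gives the same for infinite itineraries.

The module consists of a generator with parameters $U=2$ and $\delta$ and output $v$, an output unit $y$, and units $q_1,\dots,q_k$, with

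$$\dot y=-y+v,\quad\dot q_i=0,\qquad y^+=\frac{p^{-k}}2+\sum_{i=1}^kp^{-i}\beta(q_i),\quad q_i^+=\psi(q_i).$$

Together with the bias units, this has the form (2).

Let $x_j$ be the value of $x$ just after its $j$-th jump. Choose $l_{ij}\in\{0,\dots,p-1\}$ with

$$\Big|x_j-\frac{p^{-k}}2-\sum_{i=1}^kp^{-i}l_{ij}\Big|\le\frac{p^{-k}}2\le\frac\varepsilon2.$$

Initialize $q_i$ so that it lies in $Q_{l_{ij}}$ just before the $j$-th jump, for every $j$. Take the generator solution associated with $u$, and set $y(0,0)=x(0,0)$.

After every jump, $|y-x|\le\varepsilon/2+\delta$, regardless of the earlier error. During flows, $\mu:=y-x$ satisfies $\dot\mu=-\mu+v-u$. Lemma 3.5 therefore gives

$$|y-x|\le\varepsilon/2+4\delta=\varepsilon$$

on all of $\operatorname{dom}x$. All states are bounded. The module has $k+3$ units besides the generator. This proves item 1 and the logarithmic bound in (9).

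*Step 3: a module whose size is independent of $\varepsilon$.* Let $m<\infty$ and let $\bar\sigma_f$ be piecewise $C^1$. There is $\Delta>0$, with $e^{m\Delta}\le2$, such that no solution has $m+1$ successive jumps separated by flow times of at most $\Delta$. Otherwise, for arbitrarily small $\Delta$, the states before these jumps would be points $z_1,\dots,z_{m+1}\in D$ with $|z_{i+1}-g(z_i)|\le\Delta$. A convergent subsequence would contradict Definition 2.5.

The jumps of each solution thus split into *bursts* of at most $m$ jumps. Flow intervals inside a burst have length at most $\Delta$, and those between bursts have length greater than $\Delta$.

Choose $R\ge1$ and $\varphi=a\bar\sigma_g+b$ with $\varphi([-R,R])\supset[-2R,2R]$. The module has two generators, with outputs $v$ and $v'$, and the units

$$\begin{aligned}&\dot y=-y+v,&&\dot q_i=-i\,q_i+v'\quad(1\le i\le m),\\&y^+=\varphi(q_1),&&q_i^+=\varphi(q_{i+1})\quad(i<m),\qquad q_m^+=0.\end{aligned}\tag{10}$$

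We first replace $v$ by $u$ and $v'$ by a control $u'$, and construct a solution $(\bar y,\bar q)$ of (10) with $\bar y=x$.

Set $u'=0$ during bursts. The value held by $\bar q_i$ at the start of a burst reaches $\bar y$ at the $i$-th jump of that burst. On the way it undergoes $i$ applications of $\varphi$, separated by multiplications by known factors in $[1/2,1]$. These operations can be solved backward. Indeed, each point of $[-2R,2R]$ has a $\varphi$-preimage in $[-R,R]$, and division by such a factor gives a point of $[-2R,2R]$ again. So, for each burst, some starting value $q^*\in[-R,R]^m$ produces exactly the required values of $x$ after its jumps.

From $[-R,R]^m$, uncontrolled flow and at most $m$ jumps keep $\bar q$ in a fixed cube $[-R',R']^m$. The pair $(\operatorname{diag}(-1,\dots,-m),(1,\dots,1)^\top)$ is controllable, since its controllability matrix is an invertible Vandermonde matrix. Its minimum-energy controls depend linearly on the endpoints. Hence there is $U\ge2$ such that any point of $[-R',R']^m$ can be steered to any point of $[-R,R]^m$ in time $\Delta$ with $|u'|\le U$.

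Use such a control to reach $q^*$ during the last $\Delta$ time units before each burst, and set $u'=0$ elsewhere. Start from $\bar y(0,0)=x(0,0)$ and $\bar q(0,0)=0$. The exception is a first burst beginning at a time $s\le\Delta$, for which we set $\bar q_i(0,0)=e^{is}q_i^*$ and use no control. Now $\bar y=x$. Both $U$ and a bound on $|\bar q|$ are independent of the solution.

Return to the generators, with parameters $U$ and $\delta$. Take their solutions associated with $u$ and $u'$, and start (10) from $(\bar y,\bar q)(0,0)$. Let $\mu_0:=y-x$ and $\mu_i:=q_i-\bar q_i$. At jumps,

$$\mu_m^+=0,\qquad\mu_i^+=\varphi(\bar q_{i+1}+\mu_{i+1})-\varphi(\bar q_{i+1})\quad(0\le i<m).$$

Let $\varpi$ be the modulus of continuity of $\varphi$ on a compact interval containing all points within distance one of the possible values of the $\bar q_i$. By Lemma 3.5,

$$\sup|\mu_m|\le3\delta,\qquad\sup|\mu_i|\le\varpi(\sup|\mu_{i+1}|)+3\delta,$$

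the second bound holding whenever $\sup|\mu_{i+1}|\le1$. Downward induction shows that one sufficiently small $\delta$ gives $\sup|\mu_0|\le\varepsilon$ and bounded states for all solutions. The module has at most $m+3+2c_0$ units, whatever $U$ and $\delta$ are. ■

For leaky ReLU, tanh, sigmoid, and arctan, the crossings in Definition 3.2 can be taken transversal. The intervals $Q_l$ can then have length of order $\varepsilon$, and all weights in Step 2 are $O(V/\varepsilon)$.

### Lower Bounds on the Number of Units

For fixed activation functions, let $N^*(n,m,\varepsilon)$ be the least $N$ with the following property: every system satisfying Assumption 3.1, with Lipschitz $f,g$ and jump depth at most $m$, is $\varepsilon$-approximated by some HyRNN with at most $N$ units. The network may depend on the system.

Lipschitz maps extend to $\mathbb R^n$, and each proof below uses only finitely many jumps for a given $\varepsilon$. The lower bounds therefore also apply to the systems and the bounded-horizon notion of approximation in (Sanfelice 2026).

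A function has *type $(p,r)$*, with $r\ge1$, if $\mathbb R$ splits into $p$ intervals on each of which it is a polynomial of degree at most $r$. Continuity is not required in this definition.

Given integers $N\ge n$ and $m,M\ge1$, let $Y$ be the set of all arrays

$$\big(\varrho(\eta_{l,j})\big)_{1\le l\le M,\ 0\le j\le m},\qquad\eta_{l,j+1}=-T_g\eta_{l,j}+W_g\sigma_g(\eta_{l,j}),$$

as $T_g$, $W_g$, $\varrho$, and the initial states $\eta_{l,0}\in\mathbb R^N$ vary. It is the image of a map from $\mathbb R^P$ to $\mathbb R^d$, where

$$P=MN+(N+1)(N+n),\qquad d=n(m+1)M.$$

Networks with fewer than $N$ units are included by adding units with zero weights.

**Proposition 3.7** *(volume of approximable arrays) If $\bar\sigma_g$ has type $(p,r)$, then*

$$\operatorname{vol}\{X\in[0,1]^d:\operatorname{dist}(X,Y)\le\varepsilon\}\le p^{NmM}\Big(\frac{44(m+2)^2r^m}{\varepsilon}\Big)^P(3\varepsilon)^d.\tag{11}$$

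**Proof:** Assign a polynomial piece to each of the $NmM$ evaluations of $\bar\sigma_g$. There are $p^{NmM}$ assignments. For a fixed assignment, $\eta_{l,j}$ is polynomial in the $P$ parameters, with degree bounds $L_0=1$ and $L_{j+1}=rL_j+1$. Hence $L_j\le(j+1)r^j$, and every output has degree at most $(m+2)r^m$.

Compare each of the $d$ outputs with the thresholds $0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon$. This gives $s\le2d/\varepsilon$ polynomials. Since $P\ge Mn$, we have $s/P\le2(m+1)/\varepsilon$. By Theorem 2.3 and $16e<44$, the number of sign vectors is at most the middle factor in (11).

A sign vector confines each output to $(-\infty,0]$, to $[1,\infty)$, or to an interval of length $\varepsilon$. The points of $[0,1]^d$ within $\varepsilon$ of the resulting box have volume at most $(3\varepsilon)^d$. ■

**Theorem 3.8** *(worst-case lower bounds) Let $m<\infty$. Then $N^*(n,m,\varepsilon)\ge n$, and the following hold.*

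1. *If $\bar\sigma_g$ has type $(p,r)$, then*
$$N^*(n,m,\varepsilon)\ge\frac{n(m+1)\log\frac1{3\varepsilon}}{m\log(pr)+\log\frac{44(m+2)^2}\varepsilon}.\tag{12}$$
2. *If $\bar\sigma_g$ is tame, then $N^*(n,m,\varepsilon)\ge n(m+1)$ for all sufficiently small $\varepsilon$.*

**Proof:** Given an array $X=(x_{l,j})\in[0,1]^d$ of distinct points of $\mathbb R^n$, define $\mathcal H_X$ by

$$C=[0,1]^n,\quad f=0,\quad D=\{x_{l,j}:j<m\},\quad g(x_{l,j})=x_{l,j+1}.$$

This system has Lipschitz data and jump depth at most $m$. Each row of $X$ is a solution consisting only of jumps. Hence $\varepsilon$-approximation with at most $N$ units implies $\operatorname{dist}(X,Y)\le\varepsilon$.

Every point of the cube is an initial state of $\mathcal H_X$, so it must lie within $\varepsilon$ of the range of $\varrho$. Every hyperplane is at distance at least $1/2$ from some vertex of the cube. Thus at least $n$ units are needed.

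For item 1, let $N\ge n$ be smaller than the right-hand side of (12). The logarithm of the bound (11), divided by $M$, tends as $M\to\infty$ to

$$N\Big(m\log(pr)+\log\frac{44(m+2)^2}\varepsilon\Big)-n(m+1)\log\frac1{3\varepsilon}<0.$$

For large $M$, the volume in (11) is therefore less than one. Arrays with repeated points form a null set, so some array of distinct points has $\operatorname{dist}(X,Y)>\varepsilon$.

For item 2, take $N=n(m+1)-1$ and $M>(N+1)(N+n)$, so that $P<d$. By Theorem 2.4, some array of distinct points in the cube has $\operatorname{dist}(X,Y)>0$. For $\varepsilon$ below this distance, $\mathcal H_X$ needs more than $N$ units. ■

**Corollary 3.9** *(optimal size) Let $\bar\sigma_f,\bar\sigma_g$ be continuous and nonpolynomial, with $\bar\sigma_f$ piecewise $C^1$, and let $c$ be as in Theorem 3.6.*

1. *Let $p=2$ if $\bar\sigma_g$ is ReLU or leaky ReLU, and $p=3$ if it is hard tanh. In these cases,*
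$$n\log_p\frac1{3\varepsilon}\le N^*(n,\infty,\varepsilon)\le n\Big(\log_p\frac1\varepsilon+c+1\Big).$$
2. *If $\bar\sigma_g$ has type $(p,r)$ for some $p,r$, then*
$$N^*(n,m,\varepsilon)=\Theta\big(n\min\{m,\log(1/\varepsilon)\}\big),$$
*with constants depending only on the activation functions.*
3. *If $\bar\sigma_g$ is tame and $m<\infty$, then $n(m+1)\le N^*(n,m,\varepsilon)\le n(m+c)$ for all sufficiently small $\varepsilon$.*

**Proof:** The upper bounds follow from Theorem 3.6 and Lemma 3.3. In item 1, $\bar\sigma_g$ has $p$ digits and type $(p,1)$, and we let $m\to\infty$ in (12). For item 2, note that $\log\frac1{3\varepsilon}\ge\frac15\log\frac1\varepsilon$ and that the denominator in (12) is $O(\max\{m,\log(1/\varepsilon)\})$. The case $m=\infty$ follows by monotonicity in $m$. The lower bound in item 3 is item 2 of Theorem 3.8. ■

These lower bounds need some restriction on $\bar\sigma_g$. The function $s+\sin s$ has $p$ digits for every $p$, so (9) gives it $N\le n(1+c)$ at every precision.

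The system used to prove (12) changes with $\varepsilon$. The next result uses one system and one solution for all precisions.

**Theorem 3.10** *(one solution requiring logarithmic size) Fix $n$ and a function $\bar\sigma_g$ as in item 1 or 2. There is a system as in Assumption 3.1, with $f=0$ and $g$ $4$-Lipschitz, and a solution $x$ with the following property. For all sufficiently small $\varepsilon$, every HyRNN that $\varepsilon$-tracks $x$ over its first $\lfloor\log^4(1/\varepsilon)\rfloor$ jumps satisfies the corresponding bound.*

1. *If $\bar\sigma_g$ has type $(p,r)$ with $p\ge2$, then*
$$N\ge\frac{n\log(1/\varepsilon)}{\log(pr)}-O(\log\log(1/\varepsilon)).$$
2. *If $\bar\sigma_g$ is tanh, sigmoid, or arctan, and the entries of $T_g$, $W_g$, and the linear part of $\varrho$ have magnitude at most $\varepsilon^{-\log(1/\varepsilon)}$, then*
$$N\ge\frac{n\log(1/\varepsilon)}{9\log\log(1/\varepsilon)}.$$

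**Proof:** *Step 1: a random orbit.* Let $b_2,b_3,\dots$ be independent and uniform on $[0,1]^n$, and put

$$z_i:=\frac1i(1,\dots,1)+\frac{b_i}{2i^2}.$$

For $i<l$ and $\Delta_{il}:=1/i-1/l$, we have $1/(2i^2)\le\Delta_{il}$ and $1/(2l^2)\le\Delta_{il}/2$. Therefore

$$\Delta_{il}/2\le|z_i-z_l|\le2\Delta_{il}.$$

Since $\Delta_{i+1,l+1}\le\Delta_{il}$, the map given by $g(z_i)=z_{i+1}$ and $g(0)=0$ is $4$-Lipschitz on the compact set $D=\{0,z_2,z_3,\dots\}$. Take $C=[0,1]^n$, $f=0$, and $x(0,j)=z_{j+2}$.

*Step 2: counting at all scales.* Let $\bar\sigma_k$, $k\geq2$, be any fixed functions of type $(p_k,r_k)$ with $p_k\ge2$ and $\log(p_kr_k)=O(\log k)$. For a constant $A>0$, set

$$m=M=k^2,\qquad N_k:=\Big\lfloor\frac{nk-A\log k}{\log(p_kr_k)}\Big\rfloor.$$

For large $k$, we have $n\le N_k\le nk$. Let $Y_k$ be the set $Y$ for these parameters and the activation function $\bar\sigma_k$. Let $X_k$ consist of the first $M(m+1)$ points of the orbit, cut into $M$ consecutive rows.

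The density of $X_k$ is at most $2^{O(d\log k)}$, and $P/M=N_k+O(1)$. Proposition 3.7 gives

$$\begin{aligned}\frac{\log\Pr[\operatorname{dist}(X_k,Y_k)\le2^{-k}]}{M(m+1)}&\le N_k\log p_k+\frac PM\Big(\log r_k+\frac{k+O(\log k)}{m+1}\Big)-nk+O(\log k)\\&\le N_k\log(p_kr_k)-nk+O(\log k),\end{aligned}$$

with constants independent of $A$. For large $A$, this is at most $-1$, so the probabilities are summable. By the Borel–Cantelli lemma, we can fix an orbit such that

$$\operatorname{dist}(X_k,Y_k)>2^{-k}\qquad\text{for all large }k.\tag{13}$$

Given $\varepsilon$, put $k:=\lfloor\log(1/\varepsilon)\rfloor-1$. Then $\varepsilon\le2^{-k-1}$ and $M(m+1)\le\log^4(1/\varepsilon)$. With $\bar\sigma_k=\bar\sigma_g$, inequality (13) forces $N>N_k$, which proves item 1.

*Step 3: the three smooth functions.* Each is $1$-Lipschitz on $\mathbb R$ and extends to a bounded holomorphic function near

$$\{z\in\mathbb C:|\operatorname{Im}z|\le\max\{1/2,|\operatorname{Re}z|\}\}.$$

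This set contains the disc of radius $(1+|s|)/4$ about each real $s$. By Cauchy's estimates, the Taylor polynomial of degree $r$ at $s$ has error $O(2^{-r})$ within half that radius, uniformly in $s$. A total of $O(\log(1/\delta))$ such intervals cover $[-1/\delta,1/\delta]$. Beyond this range, the function is within $\delta$ of its limits at $\pm\infty$. Hence it is uniformly within $\delta$ of a function of type $(p,r)$ with $p,r=O(\log(1/\delta))$.

Apply Step 2 with such approximations $\bar\sigma_k$ of accuracy

$$\delta_k:=2^{-k-1}\Lambda^{-(m+2)},\qquad\Lambda:=(nk+1)2^{(k+2)^2}.$$

Since $\log(1/\delta_k)=O(k^4)$, we have $\log(p_kr_k)\le8\log k+O(1)$.

Suppose a network with $N\le N_k$ units satisfies the weight bound and $\varepsilon$-tracks the orbit over the stated horizon. Replace $\bar\sigma_g$ by $\bar\sigma_k$, restarting from the original network state at the beginning of each row of $X_k$. Within a row, the norms of the state differences satisfy $\mu_0=0$ and $\mu_{j+1}\le\Lambda(\mu_j+\delta_k)$. The outputs therefore change by at most $\Lambda^{m+2}\delta_k=2^{-k-1}$, contradicting (13). Thus $N>N_k$, which gives item 2 for small $\varepsilon$. ■

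**Remark 3.11** (initialization) Logarithmic size is impossible if $\eta(0,0)$ must be affine in $x(0,0)$, as it is in (Funahashi and Nakamura 1993). Take $n=1$, $D=[0,1]$, $g(x)=x^2$, and leaky ReLU units. The output after one jump is then piecewise linear in $x(0,0)$ with at most $N+1$ pieces. On an interval of length $h$, every affine function differs from $x^2$ by at least $h^2/8$ somewhere. Hence $N+1\ge(8\varepsilon)^{-1/2}$.

### Approximating the Bouncing Ball

Consider the ball of Section 2 with $H_0$ fixed, $\lambda\in[0,1]$, and $\gamma$ in a compact subset of $(0,\infty)$. All these systems evolve in a common box with a common bound on $|f|$. By Theorem 3.6, a single leaky ReLU HyRNN with $2\log_2(1/\varepsilon)+O(1)$ units $\varepsilon$-tracks every solution for every such parameter value, through all jumps of the Zeno solutions. The same network, for a suitable $V$, also covers bounded continuous dissipative drag and continuous velocity-dependent restitution. With the active floor, the jump depth is one, and $2(1+c)$ units suffice at every precision.

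## 4 Conclusion

HyRNNs approximate hybrid systems with compact sets and continuous maps over entire hybrid time domains, using a number of units that is linear in the dimension and logarithmic in $1/\varepsilon$. For ReLU, leaky ReLU, and hard tanh, the worst-case size is determined up to an additive $O(n)$, and its growth with the precision is due to consecutive jumps.

The constant $c$ is not optimized, and the constructed solutions are sensitive to their initial states. Two questions remain open: whether the $\log\log$ gap and the weight bound can be removed for tanh, sigmoid, and arctan, and whether (9) holds when $\bar\sigma_f$ is only continuous and nonpolynomial.

## References

Abadie, V.; Hutter, C.; and Bölcskei, H. 2026. Recurrent neural networks approximate continuous functions. arXiv:2606.20325.

Aubry, S.; and Abramovici, G. 1990. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43: 199–219.

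Bishop, A. N. 2022. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.

Bournez, O.; and Pouly, A. 2020. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1): 28:1–28:37.

Corron, N. J.; Hayes, S. T.; Pethel, S. D.; and Blakely, J. N. 2006. Chaos without nonlinear dynamics. *Physical Review Letters*, 97: 024101.

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4): 303–314.

Daubechies, I.; and DeVore, R. 2003. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158(2): 679–710.

Funahashi, K.-I.; and Nakamura, Y. 1993. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6(6): 801–806.

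Goebel, R.; Sanfelice, R. G.; and Teel, A. R. 2012. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press.

Goldberg, P. W.; and Jerrum, M. R. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18: 131–148.

Hanson, J.; and Raginsky, M. 2020. Universal simulation of stable dynamical systems by recurrent neural nets. In *Learning for Dynamics and Control*. PMLR.

Jin, L.; Nikiforuk, P. N.; and Gupta, M. M. 1995. Approximation of discrete-time state-space trajectories using dynamic recurrent neural networks. *IEEE Transactions on Automatic Control*, 40.

Koiran, P.; and Sontag, E. D. 1998. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1): 63–79.

Mhaskar, H. 1996. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1): 164–177.

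Pinkus, A. 1999. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8: 143–195.

Sanfelice, R. G. 2026. HyRNN: Hybrid recurrent neural networks for approximating hybrid dynamical systems.

Siegelmann, H. T.; and Sontag, E. D. 1994. Analog computation via neural networks. *Theoretical Computer Science*, 131(2): 331–360.

Teng, S.; Liu, H.; and Sreenath, K. 2026. Embedding hybrid systems into continuous latent vector fields. arXiv:2606.10596.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L.; and Miller, C. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85: 19–56.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133: 167–178.
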